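\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ls}{l_{*}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Elasticity Is Universal: An Exact Law for Arbitrary Data\\ and Its Extension to Arbitrary Model Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Further fine-tuning can erode the alignment of a language model. Ji et al.\ explain this by \emph{elasticity}: perturbation data worsen the compression of the alignment data about $k$ times faster than they improve that of the pre-training data, where $k$ is the ratio of the two dataset sizes. Their theorem assumes three equal sources with Pareto masses, a very large $k$ and a very small perturbation. Does the effect depend on these assumptions? We prove an elasticity law for arbitrary distributions, any number of sources, and all dataset sizes. For a typical alignment source the effect always occurs, and it lasts until the perturbation is $\tau/(1-\tau)$ times the size of the alignment set, where $\tau$ is the perturbing source's share of pre-training. This threshold is sharp. In the original three-source setting we determine the exact range of the ratio of the two rates. We then show that the large-$k$ form of the law holds for every model class at almost every pre-training mixture, and for short runs of sequential gradient training. Finally, we determine the order of the sample size at which the law appears on held-out text.
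\end{abstract}

\section{Introduction}

A little fine-tuning, even on benign data, can weaken the safety training of a language model \cite{qi}. Ji et al.\ \cite{ji} study this by treating the model as a joint compressor of a pre-training set $\D_p$, an alignment set $\D_a$ and a perturbation set $\D_t$. Put
\[
k=|\D_p|/|\D_a|,\qquad l=|\D_t|/|\D_a|,
\]
and let $\gamma_p(l)$ and $\gamma_a(l)$ be the normalized compression rates of the first two sets. Their main theorem states that
\begin{equation}\label{eq:ji}
\gamma_a'=\Theta(-k\gamma_p'),\qquad \gamma_p'<0<\gamma_a'\qquad\text{for } k\gg1,\ l\ll1 .
\end{equation}
The proof shows that $-k\gamma_p'/\gamma_a'\to1$ as $k\to\infty$ and $l\to0$. It assumes that $\D_p$ consists of three equal parts whose leaf masses in a token tree are independent and Pareto distributed, and that the model fits this tree perfectly. The authors name the Pareto assumption as the main limitation of their theory. They also ask how much data elasticity needs and how it depends on model size.
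\begin{center}
\textbf{\textit{Which of these assumptions does elasticity need?}}
\end{center}
We keep one of them: the alignment and perturbation data are distributed like parts of the pre-training corpus. Our contributions are as follows.

\begin{itemize}
\item \textbf{(Law)} For arbitrary data, one covariance governs the signs in \eqref{eq:ji} (Theorem~\ref{thm:pair}). Its average over alignment sources always has the elastic sign. This gives a law valid for all $k>0$ and $l\ge0$, with a sharp threshold in $l$ (Theorem~\ref{thm:main}).
\item \textbf{(Sharpness)} In the setting of \cite{ji}, with any exchangeable masses in place of Pareto ones, the signs in \eqref{eq:ji} hold for all $k>0$ and $l<1/2$. For $k\ge6$ and $0\le l\le1$,
\begin{equation}\label{eq:range}
\frac{1-2l}{k+3l}\;\le\;-\frac{\gamma_p'}{\gamma_a'}\;\le\;\frac{2(k+3-2kl-3l^2)}{(2k+3l)(k+3+3l)},
\end{equation}
and every value in this interval occurs (Theorem~\ref{thm:three}).
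\item \textbf{(Universality)} The large-$k$ law holds for any model class at almost every pre-training mixture, with no smoothness or convexity assumption (Theorem~\ref{thm:model}). It also holds for sequential gradient training (Theorem~\ref{thm:seq}). With finite samples, we give matching upper and lower orders for the amount of data it needs (Theorem~\ref{thm:sample}).
\end{itemize}
The proofs are in Appendix~\ref{app}.

\section{Related Work}

\paragraph{The Fragility of Alignment.}
The closest work is \cite{ji}, from which we take the compression model, the notion of elasticity and the spring analogy. Later papers study reversion through individual samples \cite{bach} and through activations \cite{poppi}. Huang, Chen and Dong \cite{huang} split the one-step change of an alignment score into a rebound term and a driving term, assuming a stable kernel. Springer et al.\ \cite{springer} obtain quartic growth of alignment loss from a model that is optimal for the alignment task, under a curvature condition. These results concern other quantities than the ratio in \eqref{eq:ji}, and we know of no earlier strengthening of \eqref{eq:ji} itself.

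\paragraph{Sensitivity to Data Weights.}
Influence functions give the first-order effect of reweighting data when the loss is smooth and its Hessian is invertible \cite{koh}. Negative gradient inner products are a standard measure of task conflict \cite{yu}. Thudi et al.\ \cite{thudi} use the convexity of a Bayes-optimal model's loss in the mixture weights. Dai and Zheng \cite{dai} derive per-domain losses for power-law data with disjoint tails.

The idea behind Theorem~\ref{thm:model} comes from demand theory, where the Hessian of a minimum-cost function is negative semidefinite and annihilates the price vector \cite{hicks}. We combine it with Alexandrov's theorem \cite{alex,eg}. The passage from a second-order expansion to an expansion of supergradients is classical as well \cite{mignot}; we prove the version we need.

\section{What Do We Measure?}

\subsection{Preliminaries}

\paragraph{Sources.}
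Let $P_1,\dots,P_N$, with $N\ge2$, be probability densities on a measure space $(\Omega,\mu)$. The pre-training distribution is $P=\sum_i\pi_iP_i$, where $\pi_i>0$ and $\sum_i\pi_i=1$. We discard the set where $P=0$. The alignment data follow $A=P_a$ and the perturbation data follow $T=P_t$, where $a\ne t$ and $T\ne P$. Integrals are with respect to $\mu$, logarithms are natural, and primes denote $d/dl$.

\paragraph{Compression.}
Ideal code length is cross-entropy \cite{deletang}. The ideal joint compressor of the three datasets codes with
\[
Q=\frac{kP+A+lT}{K},\qquad K=k+1+l .
\]
Its rate on a distribution $S$ is $\gamma_S(l)=-\int S\log(Q/P)$. We write $\gamma_p,\gamma_a,\gamma_t$ for $S=P,A,T$. These are the cross-entropies analysed in \cite{ji}, up to additive constants independent of $l$ and a common positive factor. They are finite because $k/K\le Q/P\le1/\min_i\pi_i$.

\subsection{Token Trees and the Mass Model}

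For a token tree pruned at depth $d$, the space $\Omega$ is the set of leaves and $\mu$ is counting measure. The theorem of \cite{ji} concerns a limit of many leaves, which is also a special case of our setting.

\begin{definition}[Three-Source Mass Model]\label{def:mass}
Let $(X_1,X_2,X_3)$ be exchangeable, nonnegative, of mean one, and not almost surely all equal. Let $\mu$ be its law on $[0,\infty)^3$. Take $P_i(x)=x_i$, $\pi_i=1/3$, $a=2$ and $t=3$.
\end{definition}

Ji et al.\ treat the case of independent Pareto variables $X_i$.

\subsection{Conflict and the Recovery Ratio}

\begin{definition}[Conflict]
Let $G_{ij}=\int(P_i-P)(P_j-P)/P=\int P_iP_j/P-1$. The \emph{conflict} of source $a$ with the perturbation is $\kappa_a=-G_{at}$. We also write $\chi=G_{tt}>0$, the $\chi^2$-divergence of $T$ from $P$.
\end{definition}

\begin{definition}[Typical Alignment Source]
Fix $t$ and put $\tau=\pi_t$. A \emph{typical} alignment source is a random index $a\ne t$ chosen with probability $\pi_a/(1-\tau)$. A bar, or $\E_a$, denotes the average over this choice. Set
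\[
B=\E_aA,\qquad \kappa=\E_a\kappa_a,\qquad \ls=\frac{\tau}{1-\tau},\qquad R=-\frac{\bar\gamma_p'}{\bar\gamma_a'} .
\]
We call $R$ the \emph{recovery ratio}.
\end{definition}

In the mass model, $a=1$ and $a=2$ give the same rates, so averaging changes nothing. There $\ls=1/2$, and \eqref{eq:ji} says that $R=\Theta(1/k)$.

The matrix $G$ is positive semidefinite and satisfies $G\pi=0$. Row $t$ of this equation reads
\begin{equation}\label{eq:sum}
\kappa=\ls\chi>0 .
\end{equation}
Thus the perturbing source always conflicts with the rest of the corpus on average.

\section{Why Is Elasticity Universal?}

\subsection{Formal Derivation of the Law}

We begin with a fixed alignment source.

\begin{theorem}[Criterion for Elasticity]\label{thm:pair}
For all $k>0$ and $l\ge0$,
\begin{equation}\label{eq:balance}
k\gamma_p'+\gamma_a'=-l\gamma_t'\ge0,
\end{equation}
\begin{equation}\label{eq:signs}
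\gamma_a'\ge\frac{k\kappa_a}{K^2},\qquad -\gamma_p'\ge\frac{\kappa_a-l\chi}{K^2}.
\end{equation}
Both bounds are asymptotically exact: for fixed $l$, as $k\to\infty$,
\begin{equation}\label{eq:limit}
k\gamma_a'\to\kappa_a,\qquad -k^2\gamma_p'\to\kappa_a-l\chi .
\end{equation}
\end{theorem}

If $\kappa_a>0$ and $l<\kappa_a/\chi$, then $\gamma_a'\ge-k\gamma_p'>0$ for every $k$. If $\kappa_a<0$, both signs in \eqref{eq:ji} are reversed for large $k$. So no theorem can give these signs for every pair of sources. For a typical source, no condition is needed.

\begin{theorem}[Exact Elasticity Law]\label{thm:main}
Let $\sigma^2=\E_a\int(A-B)^2/P$, which is finite. For all $k>0$ and $l\ge0$ we have $\bar\gamma_a'\ge k\kappa/K^2>0$ and $R\le1/k$, and
\begin{equation}\label{eq:law}
R=\frac{1-l/\ls+l\varepsilon}{k+l/\tau}\qquad\text{with}\qquad 0\le\varepsilon\le\frac{\sigma^2K^2}{\tau\ls\kappa\,k^3}.
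\end{equation}
One can take $\varepsilon=0$ if $N=2$, or if the support of $T$ is disjoint from those of the other sources. In particular:
\begin{enumerate}
\item $R=1/k$ at $l=0$, for every $k$;
\item $\bar\gamma_p'<0<\bar\gamma_a'$ for every $k$ and every $l<\ls$;
\item $kR=1-l/\ls+O(1/k)$ for fixed $l$, so $\bar\gamma_p'>0$ when $l>\ls$ and $k$ is large.
\end{enumerate}
\end{theorem}

The distributions of the sources enter $R$ only through the correction $\varepsilon=O(1/k)$. In the setting of \cite{ji} we can say exactly how much they matter.

\begin{theorem}[Exact Range for Three Sources]\label{thm:three}
In the mass model of Definition~\ref{def:mass}, $\gamma_a'>0$ and the lower bound in \eqref{eq:range} hold for all $k>0$ and $l\ge0$. The upper bound holds for $k\ge6$ and $0\le l\le1$.

The lower bound is attained when $X$ is a random permutation of $(3,0,0)$, and the upper bound when it is a random permutation of $(\frac32,\frac32,0)$. Every value strictly between them is attained by independent, identically distributed masses.
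\end{theorem}

For $k\ge6$, the first zero of $\gamma_p'$ therefore lies between $1/2$ and $(\sqrt{k^2+3k+9}-k)/3$, and both endpoints occur. The second equals $1/2+9/(8k)+O(k^{-2})$.

\subsection{The Law and Inverse Alignment}

By \eqref{eq:limit}, one more perturbation sample lowers the pre-training rate by
\[
\frac{\kappa_a|\D_a|-\chi|\D_t|}{|\D_p|^2}
\]
to leading order. When $\kappa_a>0$, the return towards pre-training is faster after more alignment, and it slows as the perturbation grows. This agrees qualitatively with the rebound observed in \cite{ji}.

The law also limits what a small perturbation can do. Since $k\log(Q/P)$ converges boundedly to $(A-P+l(T-P))/P$, we have $k\gamma_a\to-(G_{aa}-l\kappa_a)$. If $A\ne P$, the fraction of the alignment gain that is lost tends to $l\kappa_a/G_{aa}$. By Cauchy--Schwarz this is at most $l\sqrt{\chi/G_{aa}}$, and in the mass model it equals $l/2$. Under joint compression, undoing alignment with $l\ll1$ thus requires a perturbation much farther from $P$ than the alignment data are. A large $k$ does not suffice.

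\subsection{The Law and the Spring Analogy}

Ji et al.\ compare $\D_p$ and $\D_a$ to two springs carrying equal forces. Equation \eqref{eq:balance} is the exact balance of forces:
\[
|\D_p|\gamma_p'+|\D_a|\gamma_a'+|\D_t|\gamma_t'=0 .
\]
The perturbation set acts as a third spring. It carries no force at $l=0$, so the two-spring picture is exact there. For a typical source and large $k$, it takes a share $l/\ls$ of the force opposing the alignment spring.

\section{How Far Does Elasticity Extend?}

So far the model fits the data perfectly, is trained on all datasets jointly, and knows their distributions. We remove these idealizations one at a time.

\subsection{Elasticity of Arbitrary Model Classes}

Let $\mathcal M$ be any nonempty set of models, for example all weight settings of a given transformer. Let $L_i:\mathcal M\to[0,\infty)$ be the loss on source $i$, and let $L_p=\sum_i\pi_iL_i$. For fixed $l$ and $k\to\infty$, let $\theta_l$ be any model that minimizes $kL_p+L_a+lL_t$ to within $o(1/k)$. Derivatives in $l$ need not exist, so we use the increments
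\[
\Delta_a=L_a(\theta_l)-L_a(\theta_0),\qquad \Delta_p=L_p(\theta_l)-L_p(\theta_0).
\]

\begin{theorem}[Elasticity of Every Model Class]\label{thm:model}
For Lebesgue-almost every $\pi$ there is a positive semidefinite matrix $G$ with $G\pi=0$ such that the following holds for all $a\ne t$ and $l\ge0$. With $\kappa_a=-G_{at}$ and $\chi=G_{tt}$,
\[
k\Delta_a\to\kappa_al,\qquad -k^2\Delta_p\to\kappa_al-\chi l^2/2 .
\]
Hence, for a typical alignment source,
\begin{equation}\label{eq:universal}
k\bar\Delta_a\to\chi\ls l,\qquad -k^2\bar\Delta_p\to\chi\,(\ls l-l^2/2).
\end{equation}
Suppose also that $L_p$ has a minimizer $\theta^\circ$, and that along some two-sided curve in $\mathcal M$ through $\theta^\circ$, the loss $L_t$ has derivative $b$ and $L_p$ has second derivative $h$ at $\theta^\circ$. Then $h\chi\ge b^2$.
\end{theorem}

These limits are the integrals of \eqref{eq:limit}. The model class affects \eqref{eq:universal} only through $\chi$. If $\chi>0$ and $l>0$, it cancels from the ratio:
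\[
-k\bar\Delta_p/\bar\Delta_a\to1-l/(2\ls).
\]

The last part of the theorem makes $\chi>0$ easy to check. Take any network with a softmax output, free output biases and per-token cross-entropy loss, and vary the bias of one token. Then $h\le1/4$, because $h$ is an average of terms $p(1-p)$. The slope $b$ is the token's mean predicted probability on source $t$ minus its frequency there. So $\chi\ge4b^2$, and $\chi>0$ as soon as an optimal pre-trained model misjudges the frequency of one token on that source.

\begin{remark}[The Exceptional Set Is Needed]
Let $N=3$ and let $\pi$ be uniform. Take $\mathcal M=\{1,2,3\}\times[0,1]$ and
\[
L_i(j,s)=2+s^2/2+s\,(3\cdot\mathbf 1_{i=j}-1).
\]
These are cross-entropies: source $i$ is a point mass at leaf $i$, which receives probability $e^{-L_i}<1/3$, and a fourth leaf takes the remainder. The minimizer of $kL_p+L_a+lL_t$ has $j\ne a$ and $s=(1+l)/K$, which increases with $l$. So $L_a=2+s^2/2-s$ decreases and $L_p=2+s^2/2$ increases. Both signs in \eqref{eq:ji} are reversed, for every $k$ and every pair $a\ne t$.
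\end{remark}

\subsection{Elasticity under Sequential Training}

In practice the stages are run in order and earlier data are not replayed. Let the $L_i$ be $C^2$ near a stationary point $\theta^\circ\in\mathbb R^m$ of $L_p$. Put $g_i=\nabla L_i(\theta^\circ)$ and $H=\nabla^2L_p(\theta^\circ)$. Starting at $\theta^\circ$, run gradient flow on $L_a$ for time $\eta$ to reach $\theta_0$. Then run it on $L_t$ for time $l\eta$ to reach $\theta_l$. Define $\Delta_a$ and $\Delta_p$ as above.

\begin{theorem}[Sequential Elasticity]\label{thm:seq}
If $g_t^\top Hg_t>0$, then \eqref{eq:universal} holds as $\eta\to0$, with
\[
k=\frac{\|g_t\|^2}{\eta\,g_t^\top Hg_t},\qquad \chi=\frac{\|g_t\|^4}{g_t^\top Hg_t}>0 .
\]
\end{theorem}

The threshold $\ls$ is unchanged. The reciprocal of training time multiplied by curvature plays the part of the size ratio.

\subsection{Internal Factors: Sample Size and Model Size}

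\paragraph{Sample Size.}
Consider a tree with $M\ge2$ leaves. Let the datasets consist of $n_p=kn_a$, $n_a$ and $n_t=ln_a$ independent draws from $P$, $A$ and $T$, and let $n$ be their total. The compressor gives a leaf seen $j$ times the Krichevsky--Trofimov probability $(j+\frac12)/(n+\frac M2)$ \cite{kt}. Let $\Gamma_S(n_t)$ be its expected cross-entropy on fresh text from $S$. The analogue of $\bar\gamma_S'$ is
\[
\partial_S=n_a\,\E_a[\Gamma_S(n_t+1)-\Gamma_S(n_t)].
\]

\begin{theorem}[Data Needed for the Law]\label{thm:sample}
Let $C=1+1/(\tau(1-\tau))$.
\begin{enumerate}
\item Both $|\partial_p-\bar\gamma_p'|$ and $|\partial_a-\bar\gamma_a'|$ are at most $CM/(k^2n_a)$. If $l\le\ls/2$, $k\ge1+l$ and $n_a\ge16CM/\kappa$, then $\partial_p<0<\partial_a$ and $R/3\le-\partial_p/\partial_a\le3R$.
\item For fixed sources and fixed $n_a,n_t$, as $n_p\to\infty$,
\[
-k\,\frac{\partial_p}{\partial_a}\to1-\frac l{\ls}+\frac{M-1}{2\kappa n_a}.
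\]
\end{enumerate}
\end{theorem}

Fix $\tau$ and $l\le\ls/2$. For the held-out ratio to be within a constant factor of $1/k$ at large $k$, an alignment set of order $M/\kappa$ is then both sufficient and necessary. More pre-training data cannot replace it.

\paragraph{Model Size.}
In \cite{ji} a larger model resolves a deeper tree. Merging leaves cannot increase $\sum T^2/P$, by Cauchy--Schwarz, so $\kappa=\ls\chi$ is nondecreasing in the depth. By \eqref{eq:limit}, so is the leading coefficient of the alignment loss per response. Since $\kappa=1-\int BT/P$ and $P\ge2\sqrt{\tau(1-\tau)BT}$, we also have
\[
1-\frac{\int\sqrt{BT}}{2\sqrt{\tau(1-\tau)}}\le\kappa\le1 .
\]
The coefficient therefore saturates once the model can distinguish the perturbing source from the rest of the corpus.

\section{Conclusion and Outlook}

Elasticity does not depend on heavy tails. At a pre-training optimum the pulls of the sources cancel, so each source opposes the others on average. This determines the signs, the factor $k$ and the threshold $\tau/(1-\tau)$.

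\subsection{Limitations}
We assume that both fine-tuning distributions are components of the pre-training mixture. The unconditional signs concern the average over alignment sources; a particular source is governed by its own $\kappa_a$. The upper bound in \eqref{eq:range} is proved only for $k\ge6$ and $l\le1$. Theorem~\ref{thm:model} concerns near-global minimizers and gives no rate in $k$. Theorem~\ref{thm:seq} concerns short training times. We report no experiments.

\subsection{Broader Impacts}
The conflict $\kappa_a$ is a quantity one could estimate before fine-tuning to identify data that erode an alignment objective. Our results concern cross-entropy and do not certify the behavioural safety of any model.

\appendix
\section{Assumptions and Proofs}\label{app}

The ratios $P_i/P$ are bounded, and $Q/P$ is bounded above and below. This justifies all differentiation and passage to limits under the integral sign.

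\subsection{Proof of Theorem \ref{thm:pair}}

Since $Q'=(T-Q)/K$,
\begin{equation}\label{eq:der}
K\gamma_S'=1-\int\frac{ST}{Q}=-\int\frac{(S-Q)(T-Q)}{Q}.
\end{equation}
Summing over $S=P,A,T$ with weights $k,1,l$ gives $k\gamma_p'+\gamma_a'+l\gamma_t'=0$. The second form of \eqref{eq:der} shows that $\gamma_t'\le0$. This proves \eqref{eq:balance}.

Where $AT>0$, convexity of $1/x$ gives $1/Q\le(k/P+1/A+l/T)/K$. Multiplying by $AT$ and integrating,
\[
\int\frac{AT}{Q}\le\frac{k(1-\kappa_a)+1+l}{K}=1-\frac{k\kappa_a}{K}.
\]
Next, $P/Q\ge2-Q/P$ gives
\[
\int\frac{PT}{Q}\ge2-\frac{k+(1-\kappa_a)+l(1+\chi)}{K}=1+\frac{\kappa_a-l\chi}{K}.
\]
With \eqref{eq:der}, these two bounds prove \eqref{eq:signs}.

As $k\to\infty$, $Q/P\to1$ uniformly. Hence $K\gamma_a'\to\kappa_a$ and $K\gamma_t'\to-\chi$. Then \eqref{eq:balance} gives $-kK\gamma_p'\to\kappa_a-l\chi$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

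Averaging \eqref{eq:signs} and using \eqref{eq:sum} gives $\bar\gamma_a'\ge k\kappa/K^2>0$. Averaging \eqref{eq:balance} then gives $R\le1/k$.

The numbers $k+l/\tau$ and $1-l/\ls$ sum to $K$. Since $P=\tau T+(1-\tau)B$,
\[
(k+l/\tau)P+(1-l/\ls)A-KQ=(l/\ls)(B-A).
\]
Multiply by $T/(KQ)$, integrate, and average over $a$. By \eqref{eq:der},
\begin{equation}\label{eq:identity}
-(k+l/\tau)\bar\gamma_p'-(1-l/\ls)\bar\gamma_a'=\frac l{\ls}\,U,\qquad U=\E_a\int\frac{T(B-A)}{KQ}.
\end{equation}
Put $Z=kP+lT$, so that $KQ=Z+A$ and $Z$ does not depend on $a$. Because $\E_a(B-A)=0$ pointwise,
\[
U=\E_a\int T(B-A)\Big(\frac1{Z+A}-\frac1{Z+B}\Big)=\E_a\int\frac{T(A-B)^2}{(Z+A)(Z+B)} .
\]
From $Z\ge kP$ and $T\le P/\tau$ we get $0\le U\le\sigma^2/(\tau k^2)$. Also $U=0$ if every $A$ equals $B$ on the support of $T$, which covers both stated cases.

Dividing \eqref{eq:identity} by $\bar\gamma_a'$ gives \eqref{eq:law} with $\varepsilon=U/(\ls\bar\gamma_a')$. The three consequences follow directly. \qed

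\subsection{Proof of Theorem \ref{thm:three}}

By exchangeability, $T=P$ would force all the $X_i$ to be equal almost surely. So Theorem~\ref{thm:main} applies with $\tau=1/3$ and $\ls=1/2$. It gives $\gamma_a'>0$ and
\begin{equation}\label{eq:R3}
R=\frac{1-2l+2l\,U/\gamma_a'}{k+3l}.
\end{equation}
The lower bound follows from $U\ge0$. For permutations of $(3,0,0)$ the supports are disjoint, so $U=0$.

\paragraph{Step 1: Reduction to one orbit.}
Put $(x_0,x_1,x_2)=(X_3,X_2,X_1)/P$. This vector sums to $3$ and is exchangeable under the probability measure $P\,d\mu$. Write $\E_P$ for expectation under that measure, and put $V=Q/P=(k+x_1+lx_0)/K$. Let $\langle\cdot\rangle$ denote the average over the six permutations of $x$. By \eqref{eq:der}, \eqref{eq:identity} and $\langle x_1-x_2\rangle=0$, we have $K\gamma_a'=\E_Pm$ and $KU=\E_Pu$, where
\[
m=-\Big\langle(x_1-V)\frac{x_0-V}{V}\Big\rangle,\qquad
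u=-\Big\langle\frac{x_1-x_2}{2}\cdot\frac{x_0-V}{V}\Big\rangle .
\]
Let $m_*,u_*$ be the values at $x=(0,\frac32,\frac32)$. With $W_0=k+\frac32l$ and $W_1=W_0+\frac32$, direct evaluation gives
\[
\frac{m_*}{K}=\frac1K-\frac3{4W_1}=\frac{k+3+3l}{4KW_1},\qquad
\frac{u_*}{K}=\frac38\Big(\frac1{W_0}-\frac1{W_1}\Big)=\frac9{16W_0W_1}.
\]
Thus $2u_*/m_*=9K/((2k+3l)(k+3+3l))$. The identity
\[
(1-2l)(2k+3l)(k+3+3l)+9lK=2(k+3l)(k+3-2kl-3l^2)
\]
shows that \eqref{eq:R3} equals the upper bound of \eqref{eq:range} when $U/\gamma_a'=u_*/m_*$. So this value is attained as claimed. To prove the bound it suffices to show that
\begin{equation}\label{eq:goal}
um_*\le u_*m\qquad\text{for every }x .
\end{equation}

\paragraph{Step 2: Complex coordinates.}
Let $\zeta=e^{2\pi i/3}$ and $\xi=\frac13\sum_jx_j\zeta^{-j}$. Then $x_j=1+2\Re(\xi\zeta^j)$ and $|\xi|\le1$. The permutations of $x$ send $\xi$ to $\xi\zeta^j$ and $\bar\xi\zeta^j$; in this proof a bar denotes complex conjugation. Also
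\[
V=1+2\Re(\omega\xi),\qquad \omega=(l+\zeta)/K .
\]
If $\xi=0$, then $m=u=0$. Otherwise put $r=|\xi|^2$ and write $\xi^3=r(y+iq)$, so that $y^2+q^2=r\le1$.

Since $x_0x_1x_2=1-3r+2ry\ge0$, we have $y^2\le r\le1/(3-2y)$. Hence $(1-y)^2(1+2y)\ge0$, and so $\delta:=y+\frac12\in[0,\frac32]$. Bounding $y^2$ by its tangent at $-\frac12$, and $1/(3-2y)$ by its chord over $[-\frac12,1]$, gives $\frac14-\delta\le y^2\le r\le\frac14+\frac\delta2$. Therefore
\begin{equation}\label{eq:delta}
|r-\tfrac14|\le\delta,\qquad q^2\le\tfrac32\delta .
\end{equation}
The point $(0,\frac32,\frac32)$ has $r=\frac14$ and $\delta=q=0$.

\paragraph{Step 3: The orbit averages.}
Put $z=\omega\xi$. The factorization of $1+z^3+\bar z^3-3z\bar z$ gives
\[
\frac1{1+2\Re(z\zeta^j)}=\frac{1-|z|^2+(\bar z^2-z)\zeta^j+(z^2-\bar z)\zeta^{2j}}{1-3|z|^2+2\Re z^3}.
\]
For $\xi$ and for $\bar\xi$ the denominators on the right are
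\[
D_\pm=D\mp2rq\Im\omega^3,\qquad D=1-3r|\omega|^2+2ry\Re\omega^3 .
\]
Both are positive, being products of three values of $V$. Put $\Lambda=rD/(D_+D_-)>0$ and $c=2rq^2\Im(\omega^3)/D$. Averaging over $j$ and then over conjugation gives
\[
\langle|\xi|^2/V\rangle=\Lambda(1-r|\omega|^2),\qquad
\langle\xi^2/V\rangle=\Lambda\big(r\bar\omega^2-\omega(y+ic)\big).
\]
As $x_0-V=(1-\omega)\xi+(1-\bar\omega)\bar\xi$, it follows that $\langle\xi(x_0-V)/V\rangle=\Lambda Y$, where
\[
Y=1-\bar\omega+r\bar\omega(\bar\omega-\omega)-\omega(1-\omega)(y+ic).
\]
Now $(x_1-x_2)/2=\Re(i\sqrt3\,\xi)$ and $x_1-V=2\Re((\zeta-\omega)\xi)$. Hence
\[
u=\sqrt3\,\Lambda\Im Y,\qquad
m=2\Lambda\Big[\big(\tfrac12+\Re\omega\big)\Re Y+\big(\tfrac{\sqrt3}2-\Im\omega\big)\Im Y\Big].
\]
With $\Lambda_*,Y_*$ the values at $(0,\frac32,\frac32)$, we obtain
\begin{equation}\label{eq:cross}
um_*-u_*m=2\sqrt3\,\Lambda\Lambda_*\big(\tfrac12+\Re\omega\big)\Im\big((Y-Y_*)\overline{Y_*}\big).
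\end{equation}

\paragraph{Step 4: The sign.}
Let $k\ge6$ and $0\le l\le1$. Then $|\omega|\le1/7$, and $\arg\omega$ lies between $60^\circ$ and $120^\circ$. In particular $\frac12+\Re\omega>0$ and $D\ge320/343$. By \eqref{eq:delta}, $|c|\le3\delta/320$. We have
\[
Y-Y_*=(r-\tfrac14)\bar\omega(\bar\omega-\omega)-\omega(1-\omega)(\delta+ic).
\]
This vanishes if $\delta=0$. Otherwise it equals $-\delta\omega(1+\beta)$, where
\[
|\beta|\le3|\omega|+|1-\omega|\,\frac{|c|}{\delta}\le\frac37+\frac87\cdot\frac3{320}<\frac12 .
\]
Also $|Y_*-1|\le\frac32|\omega|+|\omega|^2<\frac12$. So $1+\beta$ and $\overline{Y_*}$ each have argument less than $30^\circ$ in absolute value. It follows that $\omega(1+\beta)\overline{Y_*}$ lies in the upper half-plane. Hence \eqref{eq:cross} is nonpositive, which proves \eqref{eq:goal}.

\paragraph{Step 5: Intermediate values.}
Let the $X_i$ be independent, equal to $1/p$ with probability $p\in(0,1)$ and to $0$ otherwise. Under $P\,d\mu$, the orbits of $(3,0,0)$, $(\frac32,\frac32,0)$ and $(1,1,1)$ have probabilities $(1-p)^2$, $2p(1-p)$ and $p^2$. The first orbit has $u=0<m$, and the last has $u=m=0$. So $U/\gamma_a'$ is continuous in $p$, tends to $0$ as $p\to0$, and tends to $u_*/m_*$ as $p\to1$. \qed

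\subsection{Proof of Theorem \ref{thm:model}}

We use Alexandrov's theorem \cite{alex,eg}: a finite concave function on an open convex subset of $\mathbb R^N$ has, at almost every point, a second-order Taylor expansion with remainder $o(\|v\|^2)$ and a negative semidefinite quadratic term.

\paragraph{Step 1: The matrix $G$.}
Write $L=(L_1,\dots,L_N)$ and $F(w)=\inf_\theta w\cdot L(\theta)$ for $w\in(0,\infty)^N$. This function is finite, concave and homogeneous of degree one. By homogeneity, the set of points where it has a second-order expansion is a cone. That set therefore contains almost every $\pi$ in the simplex. Fix such a $\pi$ and write
\begin{equation}\label{eq:alex}
F(\pi+v)=F(\pi)+L^\circ\cdot v-\tfrac12v^\top Gv+o(\|v\|^2),
\end{equation}
with $G$ symmetric and positive semidefinite. Compare the coefficients of $s^2$ in $F((1+s)(\pi+sv))=(1+s)F(\pi+sv)$. This gives $(\pi+v)^\top G(\pi+v)=v^\top Gv$ for all $v$, so $G\pi=0$.

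\paragraph{Step 2: Losses of near-minimizers.}
Fix $u\in\mathbb R^N$ and let $w=\pi+u/k$. Let $\theta$, depending on $k$, satisfy $w\cdot L(\theta)=F(w)+o(k^{-2})$. For fixed $v$ and $\delta>0$, the definition of $F$ gives
\[
F(w+\delta v/k)-F(w)\le\frac\delta k\,v\cdot L(\theta)+o(k^{-2}).
\]
By \eqref{eq:alex}, the left side equals
\[
\frac\delta k\,v\cdot L^\circ-\frac{2\delta\,v^\top Gu+\delta^2v^\top Gv}{2k^2}+o(k^{-2}).
\]
Hence $\liminf_k k\,v\cdot(L(\theta)-L^\circ)\ge-v^\top Gu-\frac\delta2v^\top Gv$. Let $\delta\downarrow0$ and take $v=\pm e_i$. We obtain
\begin{equation}\label{eq:first}
L(\theta)=L^\circ-Gu/k+o(1/k).
\end{equation}
Since $L_p(\theta)=w\cdot L(\theta)-u\cdot L(\theta)/k$, equations \eqref{eq:alex} and \eqref{eq:first} give
\begin{equation}\label{eq:second}
L_p(\theta)=F(\pi)+\frac{u^\top Gu}{2k^2}+o(k^{-2}).
\end{equation}
Apply \eqref{eq:first} and \eqref{eq:second} with $u=e_a+le_t$ and with $u=e_a$, and subtract. This gives the limits for fixed $a$. Row $t$ of $G\pi=0$ says that $\E_a\kappa_a=\ls\chi$, which gives \eqref{eq:universal}.

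\paragraph{Step 3: The lower bound on $\chi$.}
Equation \eqref{eq:first} with $u=0$ shows that $L(\theta^\circ)=L^\circ$. The derivative of $L_p$ along the curve vanishes at $\theta^\circ$. For any real $r$, evaluating the losses at curve parameter $-r\epsilon$ gives
\[
F(\pi+\epsilon e_t)\le F(\pi)+\epsilon L_t^\circ+\epsilon^2(hr^2/2-br)+o(\epsilon^2).
\]
Comparing with \eqref{eq:alex}, we get $hr^2-2br+\chi\ge0$ for all $r$. Hence $b^2\le h\chi$. \qed

\subsection{Proof of Theorem \ref{thm:seq}}

The gradients are Lipschitz near $\theta^\circ$, so $\theta_l=\theta^\circ-\eta(g_a+lg_t)+O(\eta^2)$ for each fixed $l\ge0$. Taylor's theorem and $\nabla L_p(\theta^\circ)=0$ give
\[
\Delta_a=-\eta l\,g_a^\top g_t+O(\eta^2),\qquad
\Delta_p=\eta^2\big(l\,g_a^\top Hg_t+\tfrac12l^2g_t^\top Hg_t\big)+o(\eta^2).
\]
Stationarity means that $\sum_i\pi_ig_i=0$, so $\E_ag_a=-\ls g_t$. Average the two expansions over $a$, and substitute $\eta\|g_t\|^2=\chi/k$ and $\eta^2g_t^\top Hg_t=\chi/k^2$. This gives \eqref{eq:universal}. \qed

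\subsection{Proof of Theorem \ref{thm:sample}}

Fix $a$. The count $J_x$ of leaf $x$ is a sum of independent Bernoulli variables, with mean $\lambda_x=nQ(x)\ge n_pP(x)$. Put $f(j)=\log\frac{j+3/2}{j+1/2}$. Adding one draw from $T$ gives
\begin{equation}\label{eq:inc}
\Gamma_S(n_t+1)-\Gamma_S(n_t)=\log\Big(1+\frac1{n+M/2}\Big)-\sum_xS(x)T(x)\,\E f(J_x).
\end{equation}
The power series of $f(j)=2\operatorname{artanh}\frac1{2(j+1)}$ shows that
\begin{equation}\label{eq:f}
0\le f(j)-\frac1{j+1}\le\frac1{9(j+1)^3}\le\frac1{(j+1)(j+2)} .
\end{equation}
A sum $J$ of independent Bernoulli variables with mean $\lambda$ satisfies $\E s^J\le e^{-\lambda(1-s)}$ on $[0,1]$. So for integers $m\ge1$,
\begin{equation}\label{eq:mom}
\E\frac1{(J+1)\cdots(J+m)}=\int_0^1\frac{(1-s)^{m-1}}{(m-1)!}\,\E s^J\,ds\le\lambda^{-m}.
\end{equation}

\paragraph{Part 1.}
Jensen's inequality gives $\E\frac1{J+1}\ge\frac1{\lambda+1}\ge\lambda^{-1}-\lambda^{-2}$. With \eqref{eq:f} and \eqref{eq:mom}, this yields $|\E f(J_x)-1/\lambda_x|\le\lambda_x^{-2}$. The logarithm in \eqref{eq:inc} lies between $1/(n+M/2+1)$ and $1/n$, so it is within $M/n^2$ of $1/n$. By \eqref{eq:der}, $\gamma_S'=\frac{n_a}{n}(1-\sum_xST/Q)$. Therefore
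\[
|\partial_S-\bar\gamma_S'|\le\frac{n_a}{n_p^2}\Big(M+\E_a\sum_x\frac{ST}{P^2}\Big)\le\frac{CM}{k^2n_a}
\]
for $S=P$ and $S=A$. The last step uses $T\le P/\tau$ and $B\le P/(1-\tau)$.

Under the further hypotheses, $K\le2k$ and $l\chi\le\kappa/2$. So \eqref{eq:signs} gives $-\bar\gamma_p'\ge\kappa/(8k^2)$, and \eqref{eq:balance} with $k\ge1$ gives $\bar\gamma_a'\ge-\bar\gamma_p'$. The error is at most $\kappa/(16k^2)$, which is at most half the absolute value of either derivative. The signs and the factor $3$ follow.

\paragraph{Part 2.}
Write $J_x=I+I'$, where $I\sim\mathrm{Bin}(n_p,P(x))$. The variable $I'$ is independent of $I$, is at most $n_a+n_t$, and has mean $n_aA(x)+n_tT(x)$. By \eqref{eq:f},
\[
f(J_x)=\frac1{I+1}-\frac{I'}{(I+1)(I+2)}+O\big((I+1)^{-3}\big).
\]
The remainder has expectation $O(n_p^{-3})$ by \eqref{eq:mom}. Up to exponentially small terms, the binomial theorem gives
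\[
\E\frac1{I+1}=\frac1{(n_p+1)P(x)},\qquad
\E\frac1{(I+1)(I+2)}=\frac1{(n_p+1)(n_p+2)P(x)^2}.
\]
Hence
\[
\E f(J_x)=\frac1{n_pP(x)}-\frac{P(x)+n_aA(x)+n_tT(x)}{n_p^2P(x)^2}+O(n_p^{-3}).
\]
The logarithm in \eqref{eq:inc} equals $n_p^{-1}-(n_a+n_t+\frac{M+1}2)\,n_p^{-2}+O(n_p^{-3})$. Substitute both expansions into \eqref{eq:inc}, use $\sum AT/P=1-\kappa_a$ and $\sum T^2/P=1+\chi$, and average over $a$. The result is
\[
\frac{\partial_a}{n_a}=\frac{\kappa}{n_p}+O(n_p^{-2}),\qquad
\frac{\partial_p}{n_a}=-\frac{\kappa n_a-\chi n_t+(M-1)/2}{n_p^2}+O(n_p^{-3}).
\]
Dividing and using $\kappa=\ls\chi$ completes the proof. \qed

\end{document}
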